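# A Sharp Worst-Case Lower Bound for Randomized Methods for Inverting a Bijective Operator in Uniformly Smooth and 2-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ugwunnadi, Jolaoso and Okeke studied the generalized split feasibility problem for a bijective operator $B$ between uniformly smooth and 2-uniformly convex real Banach spaces. We determine how many evaluations of $B$ and $B^*$ its simplest instance, the equation $Bx=b$, can require. For each $1<p<2$, we construct a 2-uniformly convex and $p$-uniformly smooth space in which, for large condition number $\kappa$ and small $\varepsilon$, a relative residual $\varepsilon$ requires order $\kappa^{2p/(3p-2)}\log(1/\varepsilon)$ evaluations in the worst case. The bound holds for randomized methods with exact evaluations and any fixed positive probability of success. It also bounds the number of rounds when any fixed number of evaluations is made in parallel. A deterministic method that needs no estimate of the operator norm attains this order in every 2-uniformly convex and $p$-uniformly smooth space. Hence, each uniformly smooth and 2-uniformly convex space admits an exponent of $\kappa$ below 2, but no exponent below 2 serves them all. In Hilbert spaces the optimal exponent is 1.

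**Keywords:** split feasibility problem; condition number; lower complexity bound; randomized method; uniform convexity; Banach spaces

**MSC:** 65J10; 65Y20; 46B20; 47J25

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $B:E_1\to E_2$ be bounded and linear. The Split Feasibility Problem (SFP), which goes back to Censor and Elfving [1], reads

$$\text{find } x\in C \text{ with } Bx\in Q. \tag{1}$$

In the Generalized Split Feasibility Problem (GSFP) of Takahashi, Xu and Yao [2], $C$ is the zero set of a maximal monotone operator $A$, and $Q$ is the fixed point set $F(U)$ of a mapping $U$. Methods for the GSFP in Banach spaces, with stepsizes that depend on $\|B\|$, were given in [3,4].

In 2022, Ugwunnadi, Jolaoso and Okeke [5] considered the problem

$$\text{find } x\in F(T)\cap A^{-1}(0) \text{ with } Bx\in F(U), \tag{2}$$

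where $T$ and $U$ are demigeneralized mappings. They assume that both spaces are uniformly smooth and 2-uniformly convex and that $B$ is *bijective*. Their method uses $B$ through the step

$$w_n=J_{E_1}^{-1}\big(J_{E_1}x_n-\gamma_nB^*(J_{E_2}Bx_n-J_{E_2}UBx_n)\big), \tag{3}$$

where $\gamma_n$ is chosen without an estimate of $\|B\|$. Their theorem concerns strong convergence and gives no rate.

A bijective operator has a finite condition number $\kappa(B)=\|B\|\,\|B^{-1}\|$. Moreover, (2) contains the equation $Bx=b$ (see Example 1). In Hilbert spaces, conjugate gradients on the normal equations reduce the residual of this equation by a factor $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ evaluations of $B$ and $B^*$. The plain gradient method needs order $\kappa^2\log(1/\varepsilon)$. This leads to the following question.

**Question A:** Under the hypotheses of [5], how far can the exponent of $\kappa$ be lowered, if every method that evaluates $B$ and $B^*$ is allowed?

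In Euclidean spaces the answer is known. Deterministic lower bounds are classical; see Nemirovsky [6]. Dereziński, Epperly and Meyer [7] recently proved that randomized methods also need order $\kappa\log(1/\varepsilon)$ evaluations; see also Shamir [8].

For other norms, Guzmán and Nemirovski [9] and Diakonikolas and Guzmán [10] proved lower bounds for minimizing an unknown convex function through a local oracle. These do not apply here, since our methods know the norm and may apply $B^*$ to any functional. Kornowski and Shamir [11] showed that such two-sided access is strictly stronger for matrix games over the simplex, and they proved lower bounds for deterministic methods in that setting. For Question A, we are not aware of a published lower bound that grows faster than linearly in $\kappa$.

In this paper, we answer Question A. In the worst case over 2-uniformly convex and $p$-uniformly smooth spaces, the optimal exponent is

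$$\beta=\frac{2p}{3p-2},$$

which tends to 2 as $p$ decreases to 1. Neither randomization nor a fixed amount of parallelism lowers it. The main result is the lower bound, Theorem 1. It holds in a space built for the purpose, and no such bound is claimed for $L_p$. The matching upper bound, Theorem 2, adapts known acceleration techniques of Nemirovskii and Nesterov [12] and Lan [13].

The proof of Theorem 1 draws on several earlier ideas. Hard operators with a chain structure are standard in complexity theory. Alternating mixed norms were used by Bourgain [14] and Qiu [15], and weighted sums of $K$-functionals are a standard interpolation device [16]. Hiding a signal in a Gaussian matrix, and analysing it by truncated likelihood ratios, follows Simchowitz, El Alaoui and Recht [17].

The new ingredient is the norm. It makes a difference operator well conditioned along every branch of a tree at once. We then compress the tree into a space of much smaller dimension, keeping the power types of convexity and smoothness. After this compression, a small Gaussian perturbation conceals the chosen branch even from exact evaluations.

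## 2. Preliminaries

We write $|\cdot|$ for a Euclidean norm and $|\cdot|_r$ for an $\ell_r$ norm. The symbol $\operatorname{Av}$ denotes the average over the two choices of the sign $\pm$.

A space is *$q$-uniformly convex* if its modulus of convexity is at least $ct^q$ for some $c>0$. It is *$p$-uniformly smooth* if its modulus of smoothness is at most $ct^p$ for some $c>0$. A space is $q$-uniformly convex if and only if its dual is $q/(q-1)$-uniformly smooth, and all these spaces are reflexive [18, Section 1.e]. In a smooth space, $J$ is the normalized duality mapping and $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

**Definition 1.** An *$(n,M)$-method* for $Bx=b$ knows the spaces and the vector $b$, and it works in $n$ rounds. In each round, it submits at most $M$ queries $x\in E_1$ or $y\in E_2^*$ and receives the exact values $Bx$ or $B^*y$. It then returns $\hat x\in E_1$. For each $b$, the queries and the output are arbitrary Borel functions of a random seed and the answers from earlier rounds.

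In particular, every method that makes at most $n$ evaluations is an $(n,1)$-method.

**Lemma 1** ([19,20])**.**

(i) *If $E$ is smooth and 2-uniformly convex, there is $\alpha>0$ with $\alpha\|x-y\|^2\le\phi(x,y)$ for all $x,y$. On every nonempty closed convex set $S\subset E$, the function $\phi(\cdot,y)$ has a unique minimizer $z$, and $\phi(x,z)+\phi(z,y)\le\phi(x,y)$ for all $x\in S$.*

(ii) *If $E$ is $p$-uniformly smooth, $1<p\le2$, there is $\mu>0$ with*
$$\|y+h\|^p\le\|y\|^p+p\langle h,J_py\rangle+\mu\|h\|^p$$
*for all $y,h$, where $J_py=\|y\|^{p-2}Jy$ and $J_p0=0$.*

**Lemma 2** ([21])**.** *Every uniformly smooth space has an equivalent $p$-uniformly smooth norm for some $p\in(1,2]$.*

**Lemma 3** ([22])**.** *For $r\ge2$, real numbers $a,b_i$ and independent uniform signs $\xi_i$,*
$$\Big(\mathbb E\big|a+\textstyle\sum_i\xi_ib_i\big|^r\Big)^{2/r}\le a^2+(r-1)\sum_ib_i^2.$$

**Lemma 4** ([23])**.** *If $D$ is prime and $f\in\mathbb F_D[u]$ has degree $d$ with $1\le d<D$, then $\big|\sum_{u\in\mathbb F_D}e^{2\pi if(u)/D}\big|\le(d-1)\sqrt D$.*

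**Lemma 5** ([24])**.** *If $G$ is an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries, then its spectral norm $|G|$ exceeds 3 with probability at most $e^{-m/2}$.*

The next two lemmas use standard arguments. We include the proofs.

**Lemma 6.** *Let $r\ge2$. Suppose that a seminorm $N$ is obtained from absolute values of linear functionals by finitely many operations $(N_i)\mapsto(\sum_i\lambda_iN_i^a)^{1/a}$, where the sums are finite, $\lambda_i\ge0$ and $a\in\{2,r\}$. Then*

$$\big(N(y)^r+N(h)^r\big)^{2/r}\le\operatorname{Av}N(y\pm h)^2\le N(y)^2+(r-1)N(h)^2. \tag{4}$$

**Proof.** We prove the first inequality together with the following stronger form of the second:
$$(\operatorname{Av}N(y\pm h)^r)^{2/r}\le N(y)^2+(r-1)N(h)^2.$$
For the absolute value of a functional, they follow from $|\cdot|_r\le|\cdot|$ and Lemma 3. Suppose that they hold for each $N_i$, and absorb the weights into the $N_i$. Since $2\le a\le r$, Minkowski's inequality gives, for $N=|(N_i)_i|_a$,

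$$(N(y)^r+N(h)^r)^{1/r}\le\big|(N_i(y)^r+N_i(h)^r)^{1/r}\big|_a\le\big|(\operatorname{Av}N_i(y\pm h)^2)^{1/2}\big|_a\le(\operatorname{Av}N(y\pm h)^2)^{1/2},$$

$$(\operatorname{Av}N(y\pm h)^r)^{1/r}\le\big|(\operatorname{Av}N_i(y\pm h)^r)^{1/r}\big|_a\le\big|(N_i(y)^2+(r-1)N_i(h)^2)^{1/2}\big|_a\le(N(y)^2+(r-1)N(h)^2)^{1/2}.$$

The result follows by induction. □

**Lemma 7** (cf. [17])**.** *Let $G$ be as in Lemma 5 and let $\delta>0$. For every $(n,M)$-method on $\mathbb R^m$, there is a second method, with $n$ rounds of at most $M$ queries, that has the following properties for every matrix $B_0$.*

(i) *Its queries satisfy $|x|\le1$. It receives $B_0x+\delta g$ or $B_0^{\mathsf T}x+\delta g$, with a fresh independent $g\sim\mathcal N(0,I/m)$ each time.*

(ii) *Its output has the same law as the output of the first method applied to $B=B_0+\delta G$.*

**Proof.** Process the queries one at a time. Let $P$ and $P'$ be the orthogonal projections onto the spans of the earlier queries to $B$ and $B^{\mathsf T}$, respectively. The earlier answers determine $BP$ and $P'B$. We maintain by induction that, given the past, the block $(I-P')G(I-P)$ has independent $\mathcal N(0,1/m)$ entries in orthonormal bases of $\ker P$ and $\ker P'$.

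Consider a query $x$ to $B$. If $Px=x$, the answer is known. Otherwise, it suffices to produce $Bx'$, where $x'=(x-Px)/|x-Px|$. The component $P'Bx'$ is known. The component $(I-P')Bx'$ has the conditional law of $(I-P')(B_0x'+\delta g)$, so one noisy query at $x'$ simulates it. It reveals one column of the block, and that column is independent of the others. This preserves the induction hypothesis. Queries to $B^{\mathsf T}$ are symmetric.

The vectors $x'$ are determined by the queries alone. Hence, all noisy queries of one round can be submitted together. □

## 3. Results

In this section, we prove the lower bound and then show that it is attained. For $1<p\le2$, put

$$r=\frac p{p-1},\qquad s=\frac12+\frac1r=\frac32-\frac1p,\qquad\beta=\frac1s=\frac{2p}{3p-2}.$$

**Theorem 1.** *Let $1<p<2$. There are a separable, 2-uniformly convex and $p$-uniformly smooth real Banach space $X_p$ and positive constants $c_p,\kappa_p,\varepsilon_p$ with the following property. Let $\kappa\ge\kappa_p$, $0<\varepsilon\le\varepsilon_p$, $\eta>0$, $M\in\mathbb N$ and*

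$$n\le c_p\,\kappa^{\beta}\log(1/\varepsilon).$$

*For every $(n,M)$-method on $E_1=E_2=X_p$, there are a bounded linear bijection $\mathbf B:X_p\to X_p$ with $\kappa(\mathbf B)\le\kappa$ and a nonzero vector $\mathbf b\in X_p$ such that the output $\hat{\mathbf x}$ satisfies*

$$\mathbb P\big(\|\mathbf B\hat{\mathbf x}-\mathbf b\|\le\varepsilon\|\mathbf b\|\big)<\eta.$$

**Remark 1.** The space depends only on $p$. The instance $(\mathbf B,\mathbf b)$ does not depend on the random seed, and the constants do not depend on $M$ or $\eta$.

**Proof.** For integers $\ell\ge k\ge2$, put

$$\rho=1-1/k,\qquad L=k^{1-s},\qquad R=8\ell.$$

Then $1\le L^2=k^{1-2/r}\le k$ and $L\le k^s$. Call $(k,\ell,D)$ *admissible* if $D>\ell$ is prime and $\zeta:=4\ell D^{-1/8}$ satisfies

$$R^{2k+1}\zeta^2\le L^{-2}. \tag{5}$$

For given $k$ and $\ell$, every sufficiently large prime is allowed. We fix an admissible triple in Steps 1–3.

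For $a=(a_0,\dots,a_\ell)$, define $(\nabla a)_t=a_t-\rho a_{t+1}$, with $a_{\ell+1}=0$. Then $a_t=\sum_{j=0}^{\ell-t}\rho^j(\nabla a)_{t+j}$. Since $\sum_j\rho^{j/s}\le\sum_j\rho^j\le k$ and $1+1/r=1/2+s$, Young's convolution inequality gives

$$|a|\le k|\nabla a|,\qquad |a|_r\le k^s|\nabla a|. \tag{6}$$

**Step 1: A seminorm on a tree.** Let $\mathcal T$ be the set of words of length at most $\ell$ over $\mathbb F_D$. A *branch* is a word $\sigma$ of length $\ell$, and $\sigma|t$ is its prefix of length $t$. For $c\in\mathbb R^{\mathcal T}$, write $c[\sigma]=(c_{\sigma|t})_{t=0}^\ell$.

Put $N_\nu(c)=|c_\nu|$ if $\nu$ has length $\ell$. For shorter words, define

$$N_\nu(c)^r=\mathbb E\Big[\Big(\big(c_\nu-\rho\textstyle\sum_i\xi_ic_{\nu i}\big)^2+\big(\sum_i(1+\xi_i)N_{\nu i}(c)^r\big)^{2/r}\Big)^{r/2}\Big], \tag{7}$$

where $(\xi_i)_{i\in\mathbb F_D}$ are independent uniform signs. Let $N=N_\varnothing$. By Lemma 6, $N$ satisfies (4). We claim that, for all $c$ and $\sigma$,

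$$N(c)^2\le r|c|^2,\qquad|\nabla c[\sigma]|\le2N(c), \tag{8}$$

and that

$$N(c)\le3k^s|\nabla c[\sigma]|\quad\text{if $c$ is supported on the prefixes of $\sigma$.} \tag{9}$$

The triangle inequality in $L_{r/2}$ and Lemma 3 give

$$N_\nu^2\le c_\nu^2+(r-1)\sum_ic_{\nu i}^2+\sum_iN_{\nu i}^2.$$

Iterating this down the tree proves the first inequality in (8).

Next, let $\nu=\sigma|t$ and $\nu i=\sigma|(t+1)$. Restrict the expectation in (7) to the event $\xi_i=1$, keep only the $i$th term of the second sum, and apply Jensen's inequality to the other signs. This gives

$$N_\nu^2\ge2^{-2/r}(c_\nu-\rho c_{\nu i})^2+N_{\nu i}^2.$$

Summing along the branch proves the second inequality in (8).

For (9), write $a=c[\sigma]$, $n_t=N_{\sigma|t}(c)$, $u_t=|a_t+\rho a_{t+1}|$ and $v_t=|(\nabla a)_t|$. Only one sign now matters in (7). Therefore, $n_\ell=v_\ell$ and

$$n_t^r\le u_t^r+(v_t^2+n_{t+1}^2)^{r/2}\qquad(t<\ell).$$

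Backward induction, using the triangle inequality in $\ell_{r/2}$, yields

$$n_t^2\le\sum_{j\ge t}v_j^2+\Big(\sum_{j\ge t}u_j^r\Big)^{2/r}.$$

Thus, $N(c)\le|\nabla a|+2|a|_r$, and (9) follows from (6).

**Step 2: Compressing the tree.** Regard $H=\bigoplus_{t=0}^\ell\mathbb C^{\mathbb F_D}$ as a real Euclidean space of dimension $m=2D(\ell+1)$. For $\nu=(\nu_1,\dots,\nu_t)$, let $w_\nu$ be the unit vector in the $t$th summand given by

$$w_\nu(u)=D^{-1/2}\exp\big(2\pi i(\nu_tu+\nu_{t-1}u^2+\dots+\nu_1u^t)/D\big).$$

Vectors of words of different lengths are orthogonal. The $D$ vectors attached to the children of any one word are orthonormal. By Lemma 4,

$$|\langle w_\nu,w_{\nu'}\rangle|\le\ell/\sqrt D\qquad(\nu\ne\nu'). \tag{10}$$

Define $Wy=(\langle y,w_\nu\rangle)_{\nu\in\mathcal T}$ and $V_\sigma a=\sum_ta_tw_{\sigma|t}$. The map $V_\sigma$ is an isometry, and $V_\sigma^{\mathsf T}y=(Wy)[\sigma]$. For $0\le j\le2k+1$, define seminorms on $H$ by

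$$K_j(y)^2=\min_{c\in\mathbb R^{\mathcal T}}\big\{N(c)^2+R^j|Wy-c|_R^2\big\}.$$

We bound them in two situations, using $(\#\mathcal T)^{1/R}\le2D^{1/8}$.

First, let $y\in H$ be arbitrary. Let $c$ retain the $\lceil\sqrt D/\ell\rceil$ entries of $Wy$ of largest modulus. By (10), the Gram matrix of the corresponding vectors has norm at most 2. Hence, $|c|^2\le2|y|^2$, and each discarded entry has modulus at most $\sqrt{2\ell}\,D^{-1/4}|y|$. It follows that $|Wy-c|_R\le\zeta|y|$. By (5) and (8),

$$K_j(y)^2\le3r|y|^2. \tag{11}$$

Second, let $y=V_\sigma a$, and let $c$ retain the entries of $Wy$ at the prefixes of $\sigma$. Then $c[\sigma]=a$, and (10) gives $|Wy-c|_R\le\zeta|a|$. By (5), (6) and (9),

$$K_j(V_\sigma a)^2\le9k^{2s}|\nabla a|^2+L^{-2}|a|^2\le10k^{2s}|\nabla a|^2. \tag{12}$$

Now put $\omega_j=2^{-|j-k|}$ and define a norm on $H$ by

$$\|y\|_*^2=L^{-2}|y|^2+\sum_{j=0}^{2k}\omega_jK_j(y)^2.$$

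Since $\sum_j\omega_j\le3$, inequalities (6), (11) and (12) give

$$L^{-1}|y|\le\|y\|_*\le\sqrt{10r}\,|y|,\qquad\|V_\sigma a\|_*\le6k^s|\nabla a|. \tag{13}$$

If $c$ is a minimizer for $K_k(y)$, then (8) and $\ell+1\le R^k$ give

$$|\nabla V_\sigma^{\mathsf T}y|\le2N(c)+2\sqrt{\ell+1}\,|Wy-c|_R\le2\sqrt2\,K_k(y)\le3\|y\|_*. \tag{14}$$

**Step 3: The moduli of the new norm.** For $y,h\in H$, put $v=\operatorname{Av}\|y\pm h\|_*^2$ and $d=v-\|y\|_*^2$. We show that

$$d\le3r^2\|h\|_*^2,\qquad\|h\|_*^2\le10r\,v^{1-2/r}d^{2/r}. \tag{15}$$

The constants here do not depend on $R$. The reason is that the dependence on $R$ can be absorbed by changing $j$ by one, which changes $\omega_j$ by a factor of only 2.

For the first inequality, let $c$ be a minimizer for $K_j(y)$ and $e$ a minimizer for $K_{j+1}(h)$. Test $K_j(y\pm h)$ with $c\pm e$. Apply (4) to $N$, and also to $|\cdot|_R$ with $R$ in place of $r$. We obtain

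$$\operatorname{Av}K_j(y\pm h)^2-K_j(y)^2\le(r-1)N(e)^2+(R-1)R^j|Wh-e|_R^2\le(r-1)K_{j+1}(h)^2.$$

By (11) and $\omega_{2k}=2^{-k}\le L^{-2}$,

$$\sum_{j=0}^{2k}\omega_jK_{j+1}(h)^2\le2\sum_{j=1}^{2k}\omega_jK_j(h)^2+3rL^{-2}|h|^2\le3r\|h\|_*^2.$$

Hence, $d\le(1+3r(r-1))\|h\|_*^2\le3r^2\|h\|_*^2$.

For the second inequality, we may assume that $v=1$. Put $v_j=\operatorname{Av}K_j(y\pm h)^2$ and $d_j=v_j-K_j(y)^2\ge0$. Then

$$\sum_j\omega_jv_j\le1,\qquad d=L^{-2}|h|^2+\sum_j\omega_jd_j\le1.$$

Fix $1\le j\le2k$, and write minimizers for $K_j(y\pm h)$ in the form $c\pm e$. Put $v'=\operatorname{Av}N(c\pm e)^2\le v_j$. By convexity, both $R^j|Wy-c|_R^2$ and $R^j|Wh-e|_R^2$ are at most $v_j-v'$. The first of these bounds gives $K_j(y)^2\le N(c)^2+v_j-v'$, that is, $v'-N(c)^2\le d_j$. By (4) and the mean value theorem,

$$N(e)^r\le(v')^{r/2}-N(c)^r\le\tfrac r2\,v_j^{r/2-1}d_j.$$

Since $(r/2)^{2/r}\le2$, testing $K_{j-1}(h)$ with $e$ gives

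$$K_{j-1}(h)^2\le2v_j^{1-2/r}d_j^{2/r}+v_j/R.$$

Multiply by $\omega_{j-1}\le2\omega_j$, sum over $j$, and apply Hölder's inequality. The two remaining terms of $\|h\|_*^2$ satisfy $L^{-2}|h|^2+\omega_{2k}K_{2k}(h)^2\le(1+3r)d$. Therefore,

$$\|h\|_*^2\le4d^{2/r}+2/R+(1+3r)d.$$

*Case I: $d\ge1/k$.* Then $1/R\le d\le d^{2/r}$, so $\|h\|_*^2\le(7+3r)d^{2/r}\le10r\,d^{2/r}$.

*Case II: $d<1/k$.* By (13), $\|h\|_*^2\le10rL^2d=10r\,k^{1-2/r}d\le10r\,d^{2/r}$.

This proves (15).

**Step 4: The space and the operators.** Let $Z$ be $H$ equipped with the norm $\|\cdot\|_Z$ dual to $\|\cdot\|_*$. By (13),

$$|z|/\sqrt{10r}\le\|z\|_Z\le L|z|. \tag{16}$$

Let $X_p$ be the $\ell_2$-sum of the spaces $H\oplus_2Z$ over all admissible triples. The inequalities (15) hold in Euclidean spaces, and they pass to $\ell_2$-sums by Hölder's inequality. Hence, they hold in $X_p^*$. The first shows that $X_p^*$ is 2-uniformly smooth. The second, applied with $\|y\pm h\|=1$, gives $\|h\|^r\le2(10r)^{r/2}(1-\|y\|)$, so $X_p^*$ is $r$-uniformly convex. By duality, $X_p$ is 2-uniformly convex and $p$-uniformly smooth.

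For an admissible triple and a branch $\sigma$, define $B_\sigma:H\to Z$ by

$$B_\sigma=V_\sigma\nabla^{\mathsf T}V_\sigma^{\mathsf T}+L^{-1}(I-V_\sigma V_\sigma^{\mathsf T}).$$

With $a=V_\sigma^{\mathsf T}y$, we have $|B_\sigma^{\mathsf T}y|^2=|\nabla a|^2+L^{-2}|y-V_\sigma a|^2$. Put $C_1=6+\sqrt{10r}$. From (13) and (14),

$$|B_\sigma^{\mathsf T}y|\le4\|y\|_*,\qquad\|y\|_*\le6k^s|\nabla a|+\sqrt{10r}\,|y-V_\sigma a|\le C_1k^s|B_\sigma^{\mathsf T}y|.$$

Consequently,

$$\|B_\sigma\|_{H\to Z}\le4,\qquad\|B_\sigma^{-1}\|_{Z\to H}\le C_1k^s. \tag{17}$$

We now fix the constants of the theorem:

$$\kappa_p=4C_1^2,\qquad\varepsilon_p=(8C_1+40)^{-2},\qquad c_p=\tfrac18(2C_1^2)^{-\beta}.$$

Given $\kappa,\varepsilon,n$ as in the theorem, put

$$k=\lfloor(\kappa/(2C_1^2))^\beta\rfloor\ge2,\qquad\ell=2k+n,\qquad\delta=\varepsilon/(3C_1k).$$

Then $n\le\frac k4\log(1/\varepsilon)$, so

$$4^{-n/k}\ge\sqrt\varepsilon\ge8(C_1+5)\varepsilon. \tag{18}$$

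The prime $D$ will be chosen last. Let the first $k-1$ letters of $\sigma$ be zero, and let its other letters be independent and uniform. Let $G$ be as in Lemma 5 and independent of $\sigma$. Define

$$B=B_\sigma+\delta G,\qquad b=\sum_{t=0}^{k-1}w_{\sigma|t}.$$

The vector $b$ is not random. By (16), $\|b\|_Z\le L\sqrt k=k^{3/2-s}$.

If $|G|\le3$, then (16) and (17) give

$$\|B_\sigma^{-1}\delta G\|_{H\to H}\le\varepsilon\le\tfrac12,\qquad\|B\|\le5,\qquad\|B^{-1}\|\le2C_1k^s. \tag{19}$$

Let $\mathbf B(x,z)=(z,Bx)$ on the summand $H\oplus_2Z$, and let $\mathbf B$ be the identity on all other summands. Put $\mathbf b=(0,b)$. If $|G|\le3$, then $\mathbf B$ is bijective, and (16) and (19) give $\kappa(\mathbf B)\le2C_1^2k^s\le\kappa$.

One evaluation of $\mathbf B$ or $\mathbf B^*$ is simulated by one evaluation of $B$ or $B^{\mathsf T}$. If $\hat x\in H$ is the relevant component of $\hat{\mathbf x}$, then $\|\mathbf B\hat{\mathbf x}-\mathbf b\|\ge\|B\hat x-b\|_Z$. It therefore suffices to consider $(n,M)$-methods for $Bx=b$.

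**Step 5: Each round reveals at most one letter.** Let $\Pi_u$ be the orthogonal projection onto $\operatorname{span}\{w_{\sigma|t}:t\ge u\}$. We claim that there is $\tau<\infty$, independent of $D$ and of the method, such that

$$\mathbb P\big(m|\Pi_{k+n}\hat x|^2>\tau|\hat x|^2\big)\le\eta/2. \tag{20}$$

This event depends only on $(\sigma,\hat x)$. By Lemma 7, applied for each $\sigma$, we may assume that the queries satisfy $|x|\le1$ and that the answers are $B_\sigma x+\delta g$ or $B_\sigma^{\mathsf T}x+\delta g$. Regard $\hat x/|\hat x|$, or $0$ if $\hat x=0$, as the only query of round $n+1$. Define

$$S_j=m\sum_{x\text{ queried in round }j}|\Pi_{k+j-1}x|^2,\qquad1\le j\le n+1.$$

Each $S_j$ is a function of $\sigma$, the seed and the answers before round $j$.

Write $B_\sigma=L^{-1}I+F_\sigma$, where $F_\sigma=V_\sigma(\nabla^{\mathsf T}-L^{-1}I)V_\sigma^{\mathsf T}$ has spectral norm at most 2. Since $\nabla$ is bidiagonal, the operators $F_\sigma(I-\Pi_u)$ and $F_\sigma^{\mathsf T}(I-\Pi_u)$ depend only on $\sigma|u$. Consider a second experiment, with law $\mathbb P_0$, in which the answers of round $j$ use these two operators, with $u=k+j-1$, in place of $F_\sigma$ and $F_\sigma^{\mathsf T}$.

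Under $\mathbb P_0$, induction shows that a query $x$ of round $j$ depends only on the seed, the noise and $\sigma|(k+j-2)$. Let $t\ge k+j-1$. Given the seed, the noise and $\sigma|(t-1)$, the vector $w_{\sigma|t}$ is uniform on an orthonormal system of size $D$. Bessel's inequality gives $\mathbb E_0\langle x,w_{\sigma|t}\rangle^2\le1/D$. Hence,

$$\mathbb E_0S_j\le mM(\ell+1)/D=2M(\ell+1)^2. \tag{21}$$

This is where the compression is needed: $m/D$ does not grow with $D$.

Given $\sigma$, the seed and the earlier answers, the answers of round $j$ are Gaussian with covariance $\delta^2I/m$ under both laws. The squared distance between the two means is at most $4S_j/m$. Thus, the conditional likelihood ratio $\lambda_j$ of $\mathbb P$ with respect to $\mathbb P_0$ has conditional second moment at most $\exp(4S_j/\delta^2)$ under $\mathbb P_0$. Successive conditioning gives

$$\mathbb E_0\prod_{i<j}\lambda_i^2\,\mathbf 1_{\{S_i\le\tau\}}\le e^{4n\tau/\delta^2}\qquad(\tau>0).$$

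By the Cauchy–Schwarz inequality, Markov's inequality and (21), for all $\tau,\tau'>0$,

$$\mathbb P\Big(S_j>\tau',\ \max_{i<j}S_i\le\tau\Big)\le e^{2n\tau/\delta^2}\Big(\frac{2M(\ell+1)^2}{\tau'}\Big)^{1/2}. \tag{22}$$

Choose $1=\tau_0\le\tau_1\le\dots\le\tau_{n+1}$ successively, so that the right side of (22) with $(\tau,\tau')=(\tau_{j-1},\tau_j)$ is at most $\eta/(2n+2)$. These numbers depend neither on $D$ nor on the method. Summing over the first index $j$ with $S_j>\tau_j$, we obtain $\mathbb P(S_{n+1}>\tau_{n+1})\le\eta/2$. This proves (20).

**Step 6: A small residual needs the hidden letters.** The solution of $B_\sigma x=b$ is $x_\sigma=V_\sigma a$, where $a_t-\rho a_{t-1}=\mathbf 1_{\{t<k\}}$ and $a_{-1}=0$. By (6) and transposition, $|x_\sigma|\le k^{3/2}$. Moreover, $a_{k-1}=k(1-\rho^k)\ge k/2$, and $a_t=\rho^{t-k+1}a_{k-1}$ for $t\ge k$. Using the $k$ indices $k+n\le t<2k+n$, the bound $\rho^k\ge1/4$ and (18), we obtain

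$$|\Pi_{k+n}x_\sigma|\ge\tfrac18k^{3/2}4^{-n/k}\ge(C_1+5)\varepsilon k^{3/2}. \tag{23}$$

Suppose that $|G|\le3$ and $\|B\hat x-b\|_Z\le\varepsilon\|b\|_Z$. We have

$$\hat x-x_\sigma=B_\sigma^{-1}(B\hat x-b)-B_\sigma^{-1}\delta G\hat x,$$

so (17) and (19) give $|\hat x-x_\sigma|\le C_1\varepsilon k^{3/2}+\varepsilon|\hat x|$. Since $C_1\varepsilon\le1$ and $\varepsilon\le1/2$, it follows that $|\hat x|\le4k^{3/2}$ and $|\hat x-x_\sigma|\le(C_1+4)\varepsilon k^{3/2}$. By (23),

$$|\Pi_{k+n}\hat x|\ge\varepsilon k^{3/2}\ge\varepsilon|\hat x|/4,\qquad\hat x\ne0.$$

Choose an admissible $D$ so large that $m\varepsilon^2/16>\tau$. By (20), the probability that $|G|\le3$ and the method succeeds is at most $\eta/2$. By Lemma 5, $\mathbb P(|G|\le3)>1/2$. Hence, for some fixed pair $(\sigma,G)$ with $|G|\le3$, the method succeeds with probability less than $\eta$. This completes the proof. □

We next give a method that attains this bound. As in Definition 1, only evaluations of $B$ and $B^*$ are counted, and the sets $C$ and $Q$ are regarded as known.

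**Theorem 2.** *Let $E_1$ be smooth and 2-uniformly convex, and let $E_2$ be $p$-uniformly smooth, $1<p\le2$. Put $C_2=2\mu^{1/p}\alpha^{-1/2}$, where $\alpha$ and $\mu$ are the constants of $E_1$ and $E_2$ in Lemma 1. Suppose that the solution set $\Gamma$ of (1) is nonempty. Given $x_0=z_0\in C$, put $t_n=2/(n+1)$ and compute, for $n\ge1$,*

$$\begin{cases}
y_n=(1-t_n)x_{n-1}+t_nz_{n-1},\\
q_n\in\operatorname{argmin}_{q\in Q}\|By_n-q\|,\qquad g_n=J_p(By_n-q_n),\\
\Omega_n=\{z\in C:\langle z,B^*g_n\rangle\le\langle q_n,g_n\rangle\},\\
z_n=\operatorname{argmin}_{z\in\Omega_n}\phi(z-x_0,z_{n-1}-x_0),\\
x_n=(1-t_n)x_{n-1}+t_nz_n.
\end{cases} \tag{24}$$

(i) *For all $n\ge1$, we have $x_n\in C$ and $\operatorname{dist}(Bx_n,Q)\le C_2\|B\|\operatorname{dist}(x_0,\Gamma)\,n^{-s}$.*

(ii) *Suppose that $C=E_1$ and $B$ is bijective. Restart (24) from the current iterate whenever the residual $\operatorname{dist}(Bx_n,Q)$ has been halved. For $0<\varepsilon<1$, the residual falls to at most $\varepsilon\operatorname{dist}(Bx_0,Q)$ within*
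$$3\big\lceil(2C_2\kappa(B))^\beta\big\rceil\big\lceil\log_2(1/\varepsilon)\big\rceil$$
*evaluations. No estimate of $\|B\|$ or $\|B^{-1}\|$ is used.*

**Proof.** (i) The nearest point $q_n$ exists by reflexivity, and it satisfies $\langle q-q_n,g_n\rangle\le0$ for all $q\in Q$. Hence, $\Gamma\subset\Omega_n$. Applying Lemma 1(i) to the sets $\Omega_n-x_0$ and summing, we get

$$\alpha\sum_n\|z_n-z_{n-1}\|^2\le\operatorname{dist}(x_0,\Gamma)^2. \tag{25}$$

Put $f(x)=\operatorname{dist}(Bx,Q)^p$ and $e_n=\|By_n-q_n\|$. Consider the affine function

$$f_n(x)=e_n^p+p\langle B(x-y_n),g_n\rangle=p\langle Bx-q_n,g_n\rangle-(p-1)e_n^p.$$

We have $\langle Bx-q_n,g_n\rangle\le e_n^{p-1}\operatorname{dist}(Bx,Q)$, so Young's inequality gives $f_n\le f$. Also, $f_n(z_n)\le0$. By Lemma 1(ii),

$$f(x_n)\le\|Bx_n-q_n\|^p\le f_n(x_n)+\mu\|B\|^p\|x_n-y_n\|^p\le(1-t_n)f(x_{n-1})+\mu\|B\|^pt_n^p\|z_n-z_{n-1}\|^p.$$

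Multiply by $n(n+1)$ and sum. Since $j(j+1)^{1-p}$ increases with $j$, we obtain

$$f(x_n)\le\frac{2^p\mu\|B\|^p}{(n+1)^p}\sum_{j=1}^n\|z_j-z_{j-1}\|^p.$$

By Hölder's inequality and (25), the sum is at most $n^{1-p/2}\alpha^{-p/2}\operatorname{dist}(x_0,\Gamma)^p$. Taking $p$th roots proves (i).

(ii) Here $\operatorname{dist}(x_0,\Gamma)\le\|B^{-1}\|\operatorname{dist}(Bx_0,Q)$. By (i), the residual is halved within $\lceil(2C_2\kappa(B))^\beta\rceil$ iterations. Each iteration evaluates $By_n$, $B^*g_n$ and $Bx_n$. □

The two theorems have the following consequences.

**Corollary 1.** *Let $1<p<2$, $\kappa\ge\kappa_p$ and $0<\varepsilon\le\varepsilon_p$. Consider the equations $Bx=b$ in $X_p$ with $\kappa(B)\le\kappa$. The worst-case number of evaluations needed to reach $\|B\hat x-b\|\le\varepsilon\|b\|$ is*
$$\Theta\big(\kappa^{2p/(3p-2)}\log(1/\varepsilon)\big),$$
*with constants depending only on $p$. This holds for deterministic methods and for randomized methods with any fixed positive probability of success. The rate $n^{-s}$ in Theorem 2(i) is also optimal in $X_p$.*

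**Proof.** For the first assertion, combine Theorem 1 with Theorem 2(ii), taking $Q=\{b\}$ and $x_0=0$. For the last, apply Theorem 1 with $\varepsilon=\varepsilon_p$ and $\kappa=c'n^s$, where $c'$ is large and depends only on $p$. With probability greater than $1-\eta$, the residual exceeds
$$\varepsilon_p\|\mathbf b\|\ge(\varepsilon_p/c')\,\|\mathbf B\|\,\|\mathbf B^{-1}\mathbf b\|\,n^{-s}. \qquad\square$$

**Corollary 2.** *For every pair $E_1,E_2$ of uniformly smooth and 2-uniformly convex spaces, there is $\gamma<2$ such that $O(\kappa(B)^\gamma\log(1/\varepsilon))$ evaluations solve every equation $Bx=b$ with bijective $B$ to relative residual $\varepsilon\le1/2$. The implied constant depends only on the spaces. Conversely, for every $\gamma<2$, there is such a pair, with $E_1=E_2$, for which no randomized method with a fixed positive probability of success has this guarantee.*

**Proof.** Renorm $E_2$ by Lemma 2 and apply Theorem 2(ii). Renorming changes condition numbers and relative residuals only by constant factors. For the converse, choose $p\in(1,2)$ with $2p/(3p-2)>\gamma$ and apply Theorem 1. □

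## 4. Examples

In this section, we relate the results to the setting of [5]. The examples are analytic, and no computer experiments are reported.

**Example 1.** In (2), take $E_1=E_2=X_p$, $T=I$, $A=0$ and $Uy=b$ for all $y$. Recall that a mapping $S$ with fixed points is $(0,0)$-demigeneralized if $2\langle y-q,Jy-JSy\rangle\ge\phi(y,Sy)$ for all $y$ and all $q\in F(S)$. This is trivial for $T$. For $U$, it follows from

$$2\langle y-b,Jy-Jb\rangle=\phi(y,b)+\phi(b,y).$$

Both $I-T$ and $I-U$ are demiclosed at zero, $A$ is maximal monotone, and the solution set is $\{B^{-1}b\}$. Thus, the hard instances of Theorem 1 satisfy the assumptions made in [5] on the spaces and the mappings. Each step (3) uses two rounds. Theorem 1 therefore applies to that method. It also applies to every inertial, line-search or randomized variant that accesses the operator only through evaluations of $B$ and $B^*$.

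**Example 2.** The domain may be Euclidean. Steps 4–6 prove the lower bound for operators $H\to Z$, where $H$ is Euclidean and $Z$ is finite-dimensional, with convexity and smoothness constants depending only on $p$. In this version, $H$ and $Z$ depend on $\kappa,\varepsilon,n,M$ and $\eta$, and the dimension given by the proof is very large.

Table 1 lists some values of the exponent. The column $p=2$ is the known Hilbert space value.

**Table 1.** Optimal exponent of $\kappa$, in the worst case over 2-uniformly convex and $p$-uniformly smooth spaces.

| $p$ | $2$ | $3/2$ | $4/3$ | $6/5$ | $10/9$ | $p\downarrow1$ |
|---|---|---|---|---|---|---|
| $\beta$ | $1$ | $6/5$ | $4/3$ | $3/2$ | $5/3$ | $\beta\uparrow2$ |

## 5. Conclusions

We determined the worst-case cost of solving $Bx=b$ for a bijective operator in 2-uniformly convex and $p$-uniformly smooth spaces, $1<p<2$. For large $\kappa$ and small $\varepsilon$, it is of order $\kappa^{2p/(3p-2)}\log(1/\varepsilon)$ evaluations of $B$ and $B^*$. A deterministic method attains this order without an estimate of the operator norm, and randomization or a fixed amount of parallelism cannot lower it. In particular, under the hypotheses of [5], no such method can guarantee the speed of conjugate gradients, or any exponent below 2 that is independent of the spaces. We have not determined the smallest dimension in which the lower bound holds.
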